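# The Reparameterization Trick for Convex Bodies and Log-concave Families

Claude

*Autonomous unpublished manuscript*

## Abstract

The reparameterization trick writes a sample as a function of a parameter and of noise, so that expectations can be differentiated through the sample. Its standard exact forms need a location-scale structure or tractable conditional distribution functions. We show that log-concavity is enough. Given the gauge of a convex body lying between balls of radii 1 and $R$ in $\mathbb R^d$, our algorithm returns an exactly uniform point in expected time polynomial in $d$ and $R$. With the noise fixed, the point is a Lipschitz function of the body, and its derivative has polynomially bounded moments. The result extends to all log-concave densities. No smoothness, strong convexity or normalizing constant is needed, and the support may move with the parameter. Examples include polytopes, spectrahedra, truncated Gaussians and log-concave exponential families.

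## 1 Introduction

A reparameterization of a family $q_\lambda$ is a random function $\lambda\mapsto Z_\lambda$ with $Z_\lambda\sim q_\lambda$ that is regular enough to give

$$\partial_\lambda\,\mathbb E_{q_\lambda}[h]=\mathbb E\big[\nabla h(Z_\lambda)\cdot\partial_\lambda Z_\lambda\big].\tag{1}$$

This identity is a basic tool of variational inference (Kingma & Welling, 2014). Lin, Khan & Schmidt (2019) derive such identities from Stein's lemma under weak smoothness assumptions. They cover Gaussian variance-mean mixtures and exponential families with available conditional CDFs on a fixed product of intervals. Many natural families fall outside this setting. For the uniform distribution on a polytope, each conditional CDF is a ratio of volumes. When the facets move, so does the support, and the score-function estimator misses the flux through the boundary. The usual random walks sample a polytope only approximately, and accept-reject steps make their output jump as the parameter varies.

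We prove that convex bodies (Theorem 1) and log-concave densities (Theorem 3) have an exact reparameterization with polynomial expected cost and polynomial variance. We first build a stable random walk whose law is close to an ideal law on *every* path. We then remove the remaining error by a rejection step that is continuous in its acceptance probabilities. We also show that the cost cannot be bounded deterministically (Theorem 2). Our polynomials have high degree, so the results establish tractability and do not yet give a practical method.

## 2 Related Works

Implicit reparameterization (Figurnov et al., 2018; Lin et al., 2019) requires CDFs. Naesseth et al. (2017) differentiate rejection samplers by adding a score-function term. Greaves (2026a,b) gives closed-form generators for classical laws such as the Gamma. For unnormalized densities, Zoltowski et al. (2021) differentiate a finite slice-sampling chain, and Arya et al. (2024) give a consistent, non-pathwise estimator for Metropolis–Hastings chains.

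Polynomial-time approximate sampling of convex bodies is due to Dyer et al. (1991), and pointwise density guarantees are now known (Kook & Zhang, 2025). Chen et al. (2026a,b) obtain high-accuracy log-concave samplers by rejection with unbiased estimates. These works do not address pathwise dependence on the target. We know of no published exact reparameterization with polynomial cost, even for polytopes.

Several of our ingredients are borrowed. Correcting a sequential sampler by a final rejection is the idea of Jerrum et al. (1986). Our walk imitates the process of Föllmer (1985), whose contraction properties were studied by Mikulincer & Shenfeld (2024). Lemma 1 uses the Gaussian rotations of elliptical slice sampling (Murray et al., 2010). Lemma 2 is a Bernoulli factory (Keane & O'Brien, 1994) built from the Poisson estimator (Beskos et al., 2006). The map (6) follows Barthe et al. (2005), and Section 7 uses the bodies of Ball (1988).

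## 3 Smoothness Assumptions

We write $|\cdot|$ for the Euclidean or operator norm, and $B_r$ for the centered ball of radius $r$.

**Definition 1.** The *gauge* of a closed convex set $K\supset B_1$ is $g_K(x)=\inf\{s>0:x\in sK\}$. The distance between two such sets is

$$\rho(K,K')=\sup_{|x|=1}|g_K(x)-g_{K'}(x)|.$$

For $R\ge2$, let $\mathcal K(d,R)$ be the class of convex bodies with $B_1\subset K\subset B_R$ in $\mathbb R^d$.

These gauges are convex and 1-Lipschitz. Since $K+B_s\subset(1+s)K$, the distance $\rho$ is at most the Hausdorff distance.

**Definition 2.** A family $K_\lambda$ on an open interval is *$\ell$-Lipschitz* if $\rho(K_\lambda,K_{\lambda'})\le\ell|\lambda-\lambda'|$. A value $\lambda$ is *regular* if $(\lambda',x)\mapsto g_{K_{\lambda'}}(x)$ is differentiable at $(\lambda,x)$ for almost every $x$.

By the theorems of Rademacher and Fubini, almost every $\lambda$ is regular. Vector parameters are treated one coordinate at a time.

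We charge unit cost for a gauge query, a real arithmetic operation or comparison, an elementary function, and a draw from one of finitely many fixed laws. Membership queries would not suffice, because finitely many yes-or-no answers cannot produce an output that moves continuously with $K$.

## 4 Derivatives and Expectations

*Gaussian noise* $\omega$ means a finite or countable list of independent standard normal variables, drawn when needed. From two of them, $\zeta_1$ and $\zeta_2$, we get an exponential variable $T=(\zeta_1^2+\zeta_2^2)/2$ and a uniform variable $2e^{-T}-1$ on $[-1,1]$. For an independent copy $\omega'$, let $\partial_\theta F$ denote the derivative of $F(\omega\cos\theta+\omega'\sin\theta)$ at $\theta=0$.

All maps below are compositions of locally Lipschitz operations. Only two kinds of operation fail to be $C^1$. Gauge queries are always made at points that have a density, and the corners in Lemma 1 are hit with probability zero. Hence, at a fixed input and a regular $\lambda$, the chain rule applies almost surely.

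Write $\|X\|_\gamma=(\mathbb E|X|^\gamma)^{1/\gamma}$, where $\gamma\ge2$.

**Property 1.** Let $F(s)$ be almost surely locally Lipschitz. Suppose that for each $s$, $F'(s)$ exists almost surely and $\|F'(s)\|_\gamma\le c$. Then $\|F(s)-F(s')\|_\gamma\le c|s-s'|$ and $(\mathbb EF)'=\mathbb EF'$.

This follows from Minkowski's inequality and uniform integrability of the difference quotients.

**Property 2.** Let $J$ be a random matrix and $v$ an $\mathcal F$-measurable vector. Suppose that $|\mathbb E[J|\mathcal F]|\le a$ and that $J-\mathbb E[J|\mathcal F]$ has conditional $L^\gamma$ norm at most $b$. Then $\|Jv\|_\gamma\le(a^2+\gamma b^2)^{1/2}\|v\|_\gamma$.

This follows from the inequality $\|A+B\|_\gamma^2\le\|A\|_\gamma^2+(\gamma-1)\|B\|_\gamma^2$, valid when $\mathbb E[B|A]=0$ (Ricard & Xu, 2016).

## 5 Identities for Gaussian Noise

We begin with a rejection sampler that does not jump. Let $(\omega_i,a_i)_{i\ge1}$ be i.i.d., where $\omega_i$ is Gaussian noise and $a_i\in[\frac14,\frac34]$. Let $T$ be an independent standard exponential variable. Put $\Pi_i=\prod_{j\le i}(1-a_j)$ and define $I$ by $\Pi_I<e^{-T}\le\Pi_{I-1}$. Set

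$$\Delta=\frac{e^{-T}}{\Pi_{I-1}}-(1-a_I)\in(0,a_I],\qquad \phi=\frac\pi2(1-4\Delta)_+,$$

$$\omega^*=\omega_I\cos\phi+\omega_{I+1}\sin\phi,\qquad\omega^\perp=-\omega_I\sin\phi+\omega_{I+1}\cos\phi.$$

Thus a proposal that is close to rejection is rotated toward the next one.

**Lemma 1 (Continuous Rejection).** For every measurable $F\ge0$,

$$\mathbb EF(\omega^*,\omega^\perp)=\mathbb E[a_1F(\omega_1,\omega_2)]\big/\mathbb Ea_1.\tag{2}$$

Moreover $I\le1+4T$. The position $I+2\phi/\pi$ of $\omega^*$ along the arcs joining $\omega_1,\omega_2,\dots$ is locally Lipschitz in $(T,a_1,a_2,\dots)$. Derivatives satisfy

$$|\dot\phi|\le2\pi|\dot T|+8\pi\sum_{j\le1+4T}|\dot a_j|.\tag{3}$$

The key point is that a rotation preserves the law of two independent Gaussian noises. The proof is in Appendix A.1.

Our logarithmic weights will be small, but their unbiased estimates may be large. The next lemma turns such estimates into bounded ones.

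**Lemma 2 (Bounded Estimation).** There is an absolute constant $\delta\in(0,\frac14]$ with the following property. Let $\psi(u)$ be $e^u-1$ or $\log(1+u)$, and let $M\ge1$. One can draw an integer $J$ and a polynomial $F$ on $[-M,M]^J$, computable in $O(J+1)$ operations, such that

$$|F|\le\tfrac12,\qquad|\partial_jF|\le1,\qquad\|J\|_\gamma\le C_\gamma M^2.$$

If $A_1,A_2,\dots$ are i.i.d. in $[-M,M]$, independent of $(J,F)$, and $|\mathbb EA_1|\le\delta$, then

$$\mathbb EF(A_1,\dots,A_J)=\psi(\mathbb EA_1).$$

The proof is in Appendix A.2.

## 6 Identities for Convex Bodies

Fix $p\ge2$. We may assume $d\ge4p$, by taking the product of $K$ with a cube and discarding the added coordinates at the end.

The construction has an integer parameter $n\ge4$, and we put $\eta=\sqrt{3/n}$. The letter $P$ denotes a bound $(dR)^C$ that **does not depend on $\eta$**. The letter $Q$ denotes a bound $(dR/\eta)^C$. Here $C$ depends only on $p$ and may change between occurrences. We use finitely many conditions of the form $P\eta\le1$. They hold for $n=\lceil(dR)^C\rceil$ with $C$ large, and then every $Q$ is polynomial in $dR$.

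To compare two bodies $K,K'$ at distance $\rho$, we use the family with gauge $(1-\lambda)g_K+\lambda g_{K'}$. It stays in $\mathcal K(d,R)$, and every $\lambda\in(0,1)$ is regular. A random quantity $F$ is *stable in $L^\gamma$* if, along all such families,

$$\|\partial_\lambda F\|_\gamma\le Q\rho\qquad\text{and}\qquad\|\partial_\theta F\|_\gamma\le Q.$$

### 6.1 A Guided Walk

Let $G=96d^2R/\delta$, $\sigma=\delta/(16G\sqrt d)$ and $N=Gg_K$. Let $\zeta$ be standard Gaussian and let $y$ be independent and uniform on $[-1,1]^d$. Define

$$\bar N(x)=\mathbb EN(x+\sigma\zeta+\sigma y).$$

This function is convex and $G$-Lipschitz, and $|\bar N-N|\le\delta/8$. By Stein's lemma, its derivatives of orders one to three are bounded by $P$. For $0\le k\le n$, put

$$t_k=1-k/n,\qquad u_k(x)=\mathbb E\,e^{-\bar N(x+\sqrt{t_k}\zeta)},\qquad b_k=\nabla\log u_k.$$

**Lemma 3 (Drift Estimation).** There is an estimator $\hat b_k(x)$, computed from Gaussian noise at cost $Q$, such that for all $x$

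$$|\hat b_k(x)|\le G\sqrt d,\qquad|\mathbb E\hat b_k(x)-b_k(x)|\le P\eta^2,\qquad\|\nabla_x\hat b_k(x)\|_{8p}\le P.$$

It is stable in $L^{8p}$, uniformly over $|x|\le n\eta\sqrt d$.

The proof, in Appendix B.1, runs a Langevin chain on finite differences of the gauge.

Let $s,s'$ be independent copies of $\eta\,y\cdot\hat b_k(x+\eta y/2)$ for given $x$ and $y\in[-1,1]^d$. Define

$$\hat w_k(x,y)=1+s+\tfrac12ss',\qquad w_k(x,y)=\mathbb E\hat w_k(x,y),\qquad w_k(x)=\mathbb E_yw_k(x,y),$$

where $\mathbb E_y$ averages over the cube. We have $|\hat w_k-1|\le2\eta dG\le\delta$.

Apply Lemma 1 to the noise that generates a uniform $y$, with $a=\hat w_k(x,y)/2$. Call the resulting point of the cube $Y_k(x)$. Its density relative to the uniform law is

$$\pi_k(x,y)=w_k(x,y)/w_k(x).$$

Using fresh noise at each step, define the walk

$$x_0=0,\qquad y_k=Y_k(x_{k-1}),\qquad x_k=x_{k-1}+\eta y_k.\tag{4}$$

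**Lemma 4 (Path Identity).** For every sequence $y_1,\dots,y_n\in[-1,1]^d$, with $x_k=\eta(y_1+\dots+y_k)$,

$$\Big|\sum_{k=1}^n\log\pi_k(x_{k-1},y_k)+\bar N(x_n)+\log u_0(0)\Big|\le\delta/8.\tag{5}$$

No path is exceptional, because $\pi_k$ depends only on the *mean* of the drift estimator. The second-order term in $\hat w_k$ makes the error per step of order $\eta^3$, which can be summed over $3/\eta^2$ steps.

**Lemma 5 (Stability).** The points $x_1,\dots,x_n$ of the walk (4) are stable in $L^{4p}$.

The key idea is that log-concavity of $u_k$ makes each step almost nonexpansive on average. The two lemmas are proved in Appendices B.2 and B.3.

### 6.2 The Exact Reparameterization

Let $T_0$ be one more exponential variable, and let $\omega$ collect the Gaussian noise behind $T_0$ and the walk. Our proposal is

$$S(\omega)=\frac{Gx_n}{N(x_n)+T_0}\in K.\tag{6}$$

Let $f$ be the density of $\eta$ times a sum of $n$ independent uniform points of the cube, rescaled so that $f(0)=1$. It is a product of explicit piecewise polynomials. With $\Gamma\sim\mathrm{Gamma}(d+1)$, put $m(z)=\mathbb Ef(\Gamma z/G)$ and

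$$L(\omega)=-N(x_n)-\log m(S)-\sum_k\log\pi_k(x_{k-1},y_k)+\sum_k\log\pi_k(0,0).\tag{7}$$

The last sum cancels the unknown constant $\log u_0(0)$ in (5), so $L$ is always small. Lemma 2 then supplies $a\in[\frac14,\frac34]$ with $\mathbb E[a|\omega]=e^L/2$. We apply Lemma 1 once more and return $Z(K)=S(\omega^*)$.

**Theorem 1 (Reparameterization Trick for Convex Bodies).** For each $p\ge2$ there is a constant $C$ such that the algorithm, run with the same noise for all $K\in\mathcal K(d,R)$, has the following properties.

1. $Z(K)$ is exactly uniform on $K$.
2. The cost is bounded by a random variable that does not depend on $K$ and has mean at most $(dR)^C$.
3. Almost surely, $K\mapsto Z(K)$ is Lipschitz on $\mathcal K(d,R)$. Moreover,
$$\|Z(K)-Z(K')\|_p\le(dR)^C\rho(K,K').$$
4. Let $\lambda$ be a regular value of an $\ell$-Lipschitz family, and put $Z_\lambda=Z(K_\lambda)$. Then $\partial_\lambda Z_\lambda$ exists almost surely, is given by the chain rule, and has $L^p$ norm at most $(dR)^C\ell$. Identity (1) holds for every locally Lipschitz $h$.

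The proof is in Appendix B.4.

**Example 1.1.** The polytope $\{x:A(\lambda)x\le\mathbf 1\}$ has gauge $\max_i(A(\lambda)x)_i$, and $\rho$ is at most the largest change in a row of $A$. Theorem 1 gives unbiased pathwise gradients with respect to the facets, without computing a volume or a surface integral.

**Example 1.2.** The gauge of a bounded spectrahedron $\{x:\sum_ix_iA_i(\lambda)\preceq\mathrm{Id}\}$ is the top eigenvalue of $\sum_ix_iA_i(\lambda)$. Each query is one eigenvalue computation.

The cost in Theorem 1 has to be random.

**Theorem 2 (No Fixed Budget).** For $d\ge2$, no algorithm with a deterministic bound on its number of gauge queries samples every $K\in\mathcal K(d,2)$ exactly.

The proof is in Appendix B.5.

## 7 Identities for Log-concave Families

**Definition 3.** Let $\mathcal V(d,R)$ be the class of closed convex $V:\mathbb R^d\to[0,\infty]$ with $V\le1$ on $B_1$ and $\{V\le3\}\subset B_R$. We access $V$ through the gauge of its shifted epigraph

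$$H_V=\{(z,t):V(z)\le t+2\}.$$

After an affine change of variables, every log-concave density is proportional to $e^{-V}$ with $V\in\mathcal V(d,5d)$. Indeed, normalize $\min V=0$ and use John's theorem to arrange $B_1\subset\{V\le1\}\subset B_d$. Convexity then gives $\{V\le3\}\subset B_{5d}$.

**Theorem 3 (Reparameterization Trick for Log-concave Families).** For each $p\ge2$ there is an algorithm whose output $Z(V)$ has density exactly proportional to $e^{-V}$ for every $V\in\mathcal V(d,R)$. Its cost is as in Theorem 1, plus one inversion of an elementary univariate CDF, which needs no further queries. It satisfies

$$\|Z(V)-Z(V')\|_p\le(dR)^C\rho(H_V,H_{V'}).$$

If $H_{V_\lambda}$ is an $\ell$-Lipschitz family, then $\lambda\mapsto Z(V_\lambda)$ is almost surely locally Lipschitz. At each regular $\lambda$, its derivative exists almost surely and has $L^p$ norm at most $(dR)^C\ell$. Identity (1) holds there for every locally Lipschitz $h$ with polynomially bounded gradient.

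The proof, in Appendix C, draws a direction by Theorem 1 and a radius by the univariate implicit trick.

**Example 3.1.** Suppose $V,V'\in\mathcal V(d,R)$ have the same domain, on which

$$|V-V'|\le\epsilon\,(1+|z|+\min(V,V')).$$

Raising the last coordinate of $x\in H_V$ by $\epsilon(3+2|x|)$ gives a point of $H_{V'}$. Hence $g_{H_{V'}}(x)\le1+\epsilon(3+2|x|)$, and homogeneity and symmetry give $\rho(H_V,H_{V'})\le5\epsilon$. Theorem 3 therefore covers exponential families in $\mathcal V(d,R)$ whose sufficient statistics are $O(1+|z|+V)$. This includes linear tilts of an arbitrary log-concave base measure.

**Example 3.2.** For a Gaussian truncated to a polyhedron, the gauge of $H_V$ is the larger of the polyhedron's gauge and a root of a quadratic. The mean, the covariance and the constraints may all vary.

## Appendix A. Identities for Gaussian Noise

### A.1 Proof of Lemma 1

The variable $e^{-T}$ is uniform on $(0,1)$. Given all the pairs $(\omega_j,a_j)$, the event $\{I=i,\ \Delta\in dv\}$ therefore has probability $\Pi_{i-1}\,dv$ for $v\in(0,a_i]$.

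For $v>\frac14$, the output pair is $(\omega_i,\omega_{i+1})$. For fixed $v\le\frac14$, it is a fixed rotation of that pair and has the same law. Since $\Pi_{i-1}$ is independent of $(\omega_i,a_i,\omega_{i+1})$,

$$\mathbb EF(\omega^*,\omega^\perp)=\sum_{i\ge1}(1-\mathbb Ea_1)^{i-1}\Big(\mathbb E[(a_1-\tfrac14)F(\omega_1,\omega_2)]+\tfrac14\mathbb EF(\omega_1,\omega_2)\Big).$$

This is (2).

The inequality $e^{-T}\le(3/4)^{I-1}$ gives $I\le1+4T$. When $I$ changes from $i$ to $i+1$, the value of $\Delta$ changes from $0$ to $a_{i+1}\ge\frac14$. The position equals $i+1$ on both sides, so it is continuous. For fixed $I$, differentiation gives $|\dot\Delta|\le|\dot T|+4\sum_{j\le I}|\dot a_j|$. This proves (3) and the Lipschitz claim. ∎

### A.2 Proof of Lemma 2

Fix a smooth function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Write

$$\psi(u)\chi(u/\delta)=\int e^{i\tau u}c(\tau)\,d\tau.$$

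The functions $v\mapsto\psi(\delta v)\chi(v)/\delta$ have a common compact support and are bounded in $C^2$ uniformly over $\delta\le\frac14$. Hence $c_0:=\int|c|\le C\delta$. Fix $\delta$ so that $c_0\le\frac14$ for both choices of $\psi$.

Draw $\tau$ with density $|c|/c_0$, together with the phase $c(\tau)/|c(\tau)|$. This is a fixed law, and $\tau$ has all moments. Put

$$\Lambda=1+\tau^2M^2,\qquad\kappa=(1+\tau^2M^2/\Lambda^2)^{1/2}.$$

Draw $J\sim\mathrm{Poisson}(\Lambda\kappa)$ and set

$$F=c_0\,e^{\Lambda(\kappa-1)}\,\mathrm{Re}\Big[\frac{c(\tau)}{|c(\tau)|}\prod_{j\le J}\frac{1+i\tau A_j/\Lambda}{\kappa}\Big].$$

Given $\tau$, the product has mean $\exp(\Lambda-\Lambda\kappa+i\tau\mathbb EA_1)$. Thus $\mathbb EF=\psi(\mathbb EA_1)$.

Each factor has modulus at most 1, and $\Lambda(\kappa-1)\le\frac12$. Therefore $|F|\le\sqrt e/4<\frac12$ and $|\partial_jF|\le|\tau|/\Lambda\le1$. Finally, $\Lambda\kappa\le2(1+\tau^2)M^2$ gives the moment bound on $J$. ∎

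## Appendix B. Identities for Convex Bodies

### B.1 Proof of Lemma 3

Let $y^{i\pm}$ be $y$ with its $i$-th coordinate replaced by $\pm1$. Define a random vector field by

$$\hat v(x)_i=\frac{N(x+\sigma\zeta+\sigma y^{i+})-N(x+\sigma\zeta+\sigma y^{i-})}{2\sigma}.$$

The fundamental theorem of calculus gives $\mathbb E\hat v=\nabla\bar N$. Also $|\hat v|\le G\sqrt d$ and $\hat v$ is $P$-Lipschitz, so $\mathbb E\nabla\hat v=\nabla^2\bar N\succeq0$.

Write $t=t_k$ and $W(\xi)=|\xi|^2/2+\bar N(x+\sqrt t\xi)$. By Bonnet's theorem, $b_k(x)$ is the mean of $-\nabla\bar N(x+\sqrt t\xi)$ under the law proportional to $e^{-W}$.

Let $\epsilon=\eta^4$ and $j_*=\lceil\eta^{-5}\rceil$. With independent copies $\hat v_j$ and standard Gaussians $\beta_j$, run

$$\xi_0=0,\qquad\xi_{j+1}=(1-\epsilon)\xi_j-\epsilon\sqrt t\,\hat v_j(x+\sqrt t\xi_j)+\sqrt{2\epsilon}\,\beta_j.$$

Return $\hat b_k(x)=-\hat v_{j_*}(x+\sqrt t\xi_{j_*})$. The bounds on its size and cost are immediate.

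*Bias.* We use the standard coupling argument (Dalalyan & Karagulyan, 2019). Let $\Xi$ be the stationary Langevin diffusion for $W$, driven by the same Gaussian increments. Integration by parts gives $\mathbb E[\Xi_0\cdot\nabla W(\Xi_0)]=d$, so $\|\Xi_0\|_2\le\sqrt d+G$.

Since $\mathrm{Id}\preceq\nabla^2W\preceq P\,\mathrm{Id}$, the map $\xi\mapsto\xi-\epsilon\nabla W(\xi)$ is $(1-\epsilon)$-Lipschitz. Freezing the drift of $\Xi$ for time $\epsilon$ causes an $L^2$ error of at most $P\epsilon^{3/2}$. The error of $\hat v_j$ is bounded and conditionally centered. Hence $e_j=\|\xi_j-\Xi_{j\epsilon}\|_2$ satisfies

$$e_{j+1}\le\big((1-\epsilon)^2e_j^2+P\epsilon^2\big)^{1/2}+P\epsilon^{3/2}.$$

Young's inequality gives $e_{j+1}^2\le(1-\epsilon)e_j^2+P\epsilon^2$. Thus $e_{j_*}^2\le P(e^{-1/\eta}+\epsilon)\le P\eta^4$, uniformly in $x$. The bias bound follows because $\nabla\bar N$ is $P$-Lipschitz.

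*Derivatives.* Differentiate in $\lambda$, in $\theta$, or in a unit direction of $x$. In each case

$$\dot\xi_{j+1}=J_j\dot\xi_j+r_j,\qquad J_j=(1-\epsilon)\mathrm{Id}-\epsilon t\,\nabla\hat v_j(x+\sqrt t\xi_j),$$

where $r_j$ is the derivative of the update with $\xi_j$ held fixed. The conditional mean of $J_j$ has norm at most $1-\epsilon$, and its fluctuation is at most $P\epsilon$. Property 2 gives

$$\|\dot\xi_{j+1}\|_{8p}\le(1-\epsilon/2)\|\dot\xi_j\|_{8p}+\|r_j\|_{8p}.$$

For a derivative in $x$, we have $|r_j|\le P\epsilon$, so $\|\dot\xi_j\|_{8p}\le P$.

For the other two derivatives, use $|\partial_\lambda N(z)|\le G\rho|z|$, $\|\xi_j\|_{8p}\le Q$ and the Lipschitz dependence of $\hat v$ on its Gaussian noise. For $|x|\le n\eta\sqrt d$, these bound $\|r_j\|_{8p}$ by $Q\rho$ in the case of $\lambda$ and by $Q$ in the case of $\theta$. The same estimates apply to the final evaluation of $\hat v$, which completes the proof. ∎

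### B.2 Proof of Lemma 4

Differentiating under the expectation gives $|\nabla^ju_k|\le Pu_k$ for $j\le3$. So the derivatives of $\log u_k$ of orders one to three are bounded by $P$. Also $u_k(x+v)\le e^{G|v|}u_k(x)$.

Put $\bar b_k=\mathbb E\hat b_k$ and $\bar s=\eta\,y\cdot\bar b_k(x+\eta y/2)$. Independence of $s$ and $s'$ gives

$$w_k(x,y)=1+\bar s+\bar s^2/2.\tag{8}$$

Therefore $\log w_k(x,y)=\bar s+O(P\eta^3)$. By Lemma 3 and the midpoint rule,

$$\log w_k(x,y)=\log u_k(x+\eta y)-\log u_k(x)+O(P\eta^3).$$

Next, $u_{k-1}(x)=\mathbb Eu_k(x+\zeta/\sqrt n)$. The vectors $\eta y$ and $\zeta/\sqrt n$ have the same mean and covariance. Expand $u_k(x+v)$ to second order, with remainder at most $P|v|^3e^{G|v|}u_k(x)$. This gives

$$\mathbb E_yu_k(x+\eta y)=u_{k-1}(x)(1+O(P\eta^3)).$$

Combining the last two displays, uniformly in $x$ and $y$,

$$\log\pi_k(x,y)=\log u_k(x+\eta y)-\log u_{k-1}(x)+O(P\eta^3).$$

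The sum over $k$ telescopes, and $u_n=e^{-\bar N}$. The total error is $O(P\eta)$, which is at most $\delta/8$. ∎

### B.3 Proof of Lemma 5

By Lemma 3, the acceptance probabilities used for $Y_k(x)$ have $x$-gradients of $L^{8p}$ norm at most $P\eta$. The point $Y_k$ is a Lipschitz function of the selected noise in $\mathbb R^{2d}$, so $|\nabla_xY_k|\le C|\omega^\perp||\nabla_x\phi|$. Equations (2) and (3) and Hölder's inequality give

$$\|\nabla_xY_k(x)\|_{4p}\le P\eta.\tag{9}$$

The same argument shows that $Y_k(x)$ is stable in $L^{4p}$ for $|x|\le(n-1)\eta\sqrt d$. The derivative in $\theta$ has two extra terms, $|\omega^\perp||\dot T|$ and $\sum_{j\le2+4T}|\dot\omega_j|$. Both have $L^{4p}$ norm at most $P$.

We now compute the mean Jacobian. We have $\mathbb EY_k(x)=\mathbb E_y[y\,w_k(x,y)]/w_k(x)$. The function $\bar s$ in (8) is bounded by $P\eta$ and is $P\eta$-Lipschitz in $x$. Since $\mathbb E_yy=0$,

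$$\mathbb EY_k(x)=\eta\,\mathbb E_y\big[yy^T\bar b_k(x+\eta y/2)\big]+r(x),$$

where $r$ is $P\eta^2$-Lipschitz.

Let $e=\bar b_k-b_k$, so that $|e|\le P\eta^2$. Shifting $x$ by $v$ in $\mathbb E_y[yy^Te(x+\eta y/2)]$ amounts to shifting the kernel $2^{-d}yy^T\mathbf 1_{[-1,1]^d}(y)$ by $2v/\eta$. This changes the kernel by at most $P|v|/\eta$ in $L^1$. So this average is $P\eta$-Lipschitz, and we may replace $\bar b_k$ by $b_k$ in the last display. By Property 1,

$$\mathbb E\nabla_xY_k(x)=\frac\eta3\nabla^2\log u_k(x)+O(P\eta^2).$$

A convolution of log-concave functions is log-concave, so $-P\,\mathrm{Id}\preceq\nabla^2\log u_k\preceq0$. Thus $|\mathrm{Id}+\eta\,\mathbb E\nabla_xY_k|\le1+P\eta^3$.

Differentiate (4) in $\lambda$ or $\theta$. Property 2 and (9) yield

$$\|\dot x_k\|_{4p}\le(1+P\eta^3)\|\dot x_{k-1}\|_{4p}+c,$$

with $c=Q\rho$ or $c=Q$ respectively. Since $(1+P\eta^3)^n\le2$, we obtain $\|\dot x_k\|_{4p}\le2nc$. ∎

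### B.4 Proof of Theorem 1

*The weight is small.* Each univariate factor of $f$ comes from a symmetric unimodal density of variance 1. By Chebyshev's inequality, its value at zero is at least $3/16$.

Since $|\sin v/v|\le(1+v^2/3)^{-1/2}$, its characteristic function is bounded by $(1+\tau^2/n)^{-n/2}$. By Fourier inversion, its derivative is bounded by

$$\frac1{2\pi}\int|\tau|(1+\tau^2/n)^{-n/2}d\tau=\frac{n}{\pi(n-2)}<1.$$

Hence $0\le f\le1$, and $f$ is $6\sqrt d$-Lipschitz. For $z\in B_R$,

$$0\le1-m(z)\le6\sqrt d\,(d+1)R/G\le\delta/8.$$

Apply Lemma 4 to the walk and to the constant path. Since $N(0)=0$,

$$|L|\le|\bar N(x_n)-N(x_n)|+|\bar N(0)|+|\log m(S)|+\delta/4\le\delta.$$

*The acceptance probability.* Condition on $\omega$, and note that $w_k(0,0)=1$. Apart from $-N(x_n)$, the expression (7) is a signed sum of the logarithms of the $3n+1$ numbers

$$m(S),\qquad w_k(x_{k-1},y_k),\qquad w_k(x_{k-1}),\qquad w_k(0).$$

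Each lies within $\delta$ of 1. Each has an unbiased estimator in $[0,2]$, obtained from $f(\Gamma S/G)$ or $\hat w_k$ with fresh noise.

Lemma 2 with $\psi(u)=\log(1+u)$ therefore gives an estimator $\hat L$ with $\mathbb E[\hat L|\omega]=L$ and

$$|\hat L|\le M:=Gn\eta\sqrt d+2n.$$

Apply Lemma 2 with $\psi(u)=e^u-1$ to conditionally independent copies of $\hat L$, and set $a=(1+F)/2$. Then $a\in[\frac14,\frac34]$ and $\mathbb E[a|\omega]=e^L/2$.

*Exactness.* By (2), the law of $\omega^*$ is the Gaussian law reweighted by $e^L$. This weight cancels the transition densities $\pi_k$. So under $\omega^*$, the pair $(x_n,T_0)$ has density proportional to $f(x)e^{-N(x)-t}/m(S)$ on $\{t>0\}$.

Substitute $s=N(x)+t$ and then $x=sz/G$. The condition $t>0$ becomes $g_K(z)<1$. The density of $(z,s)$ is proportional to

$$\mathbf 1_K(z)\,\frac{f(sz/G)}{m(z)}\,s^de^{-s}.\tag{10}$$

Its integral over $s$ is $d!\,\mathbf 1_K(z)$. This proves claim 1.

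*Cost.* A walk with exponential variables $T_1,\dots,T_n$ costs at most $Q\sum_k(2+4T_k)$. Along an arc between two noises, each $T_k$ is at most the sum of its values at the endpoints. The final rejection step, with exponential variable $T$, uses at most $2+4T$ noises and one point on an arc.

The counts in Lemma 2 are drawn independently and have mean at most $Q$. None of these bounds depends on $K$. This proves claim 2.

*Lipschitz continuity.* Fix all the noise. By the preceding bounds, only finitely many of its coordinates can be used, whatever $K$ is. Almost surely $T_0$ has a positive minimum on each arc, because two independent Gaussian vectors in the plane are linearly independent.

Thus all intermediate quantities are bounded, and all denominators are bounded away from zero, uniformly in $K$. Gauge queries are jointly Lipschitz in the body and a bounded query point. With Lemma 1, this shows that $K\mapsto Z(K)$ is Lipschitz.

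*Moments.* By (10) and $|L|\le\delta$, the density of $s=N(x_n)+T_0$ under the original Gaussian law is at most a constant times the $\mathrm{Gamma}(d+1)$ density. Since $d\ge4p$, we get $\|1/s\|_{4p}\le C$. Also

$$|\dot S|\le(G|\dot x_n|+R|\dot s|)/s.$$

Lemma 5 and Hölder's inequality show that $S$ is stable in $L^{2p}$.

Now consider a fresh evaluation of $\hat w_k$ inside $\hat L$. By Lemma 3, its $\lambda$-derivative has conditional $L^{2p}$ norm at most $Q(\rho+|\partial_\lambda x_{k-1}|+|\partial_\lambda x_k|)$. Its unconditional norm is therefore at most $Q\rho$. The same bound holds for the derivatives of $N(x_n)$ and $f(\Gamma S/G)$.

The polynomials of Lemma 2 have partial derivatives at most 1. Their numbers of arguments are independent of the arguments and have $L^{2p}$ norm at most $Q$. Hence $\|\partial_\lambda a\|_{2p}\le Q\rho$. By (3), the angle of the final rejection step satisfies $\|\partial_\lambda\phi\|_{2p}\le Q\rho$.

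The chain rule gives

$$\partial_\lambda Z=(\partial_\lambda S)(\omega^*)+\partial_\lambda\phi\cdot(\partial_\theta S)(\omega^*,\omega^\perp).$$

By (2), the pair $(\omega^*,\omega^\perp)$ has density at most 3 relative to two independent Gaussian noises. Hölder's inequality yields $\|\partial_\lambda Z\|_p\le Q\rho$. Property 1 completes claim 3.

*The gradient identity.* At a regular value of any Lipschitz family, the chain rule applies almost surely, as noted in Section 4. Claim 3 and Fatou's lemma bound the derivative. Since $Z_\lambda$ has a density, $h$ is almost surely differentiable at $Z_\lambda$. The difference quotients of $h(Z_\lambda)$ are bounded in $L^p$, so their expectations converge. This proves (1). ∎

### B.5 Proof of Theorem 2

Suppose the algorithm always makes fewer than $M$ queries. Choose $M$ congruent caps of $B_2$, each of volume $v$, so small that they miss $B_1$ and the cones they span meet only at the origin. For $c\in\{0,1\}^M$, let $K_c$ be $B_2$ with cap $i$ removed whenever $c_i=1$.

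A gauge query depends on at most one bit of $c$. With its noise fixed, the algorithm is therefore a decision tree of depth less than $M$. Hence $\mathbb P(Z(K_c)\in B_1)$ is a multilinear polynomial in $c$ of degree less than $M$.

Exactness would make it equal to $\varphi(\sum_ic_i)$, where

$$\varphi(s)=\frac{\mathrm{vol}(B_1)}{\mathrm{vol}(B_2)-vs}.$$

The coefficient of $c_1\cdots c_M$ in this function is the $M$-th forward difference of $\varphi$ at zero. It is positive because $\varphi^{(M)}>0$ on $[0,M]$. This is a contradiction. ∎

## Appendix C. Identities for Log-concave Families

### C.1 Proof of Theorem 3

Put $D=d+1$ and $R'=R+2$. By adding independent uniform coordinates, we may assume $D>2p$. It suffices to sample the density proportional to $e^{-t}$ on $H=H_V$ and discard $t$.

For $x\in\mathbb R^D$, let $t$ be its last coordinate and let $g=g_H(x)$. We have $B_1\subset H\subset\{t\ge-2\}$ and $H\cap\{t\le1\}\subset B_{R'}$. So every unit vector satisfies

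$$g\le1,\qquad t\ge-2g,\qquad\max(g,t)\ge1/R'.\tag{11}$$

We use only convexity and (11). Both are preserved when two gauges are averaged.

*The direction.* Define the elementary function

$$\Phi(g,t)=\Big(D\int_0^{1/g}r^{D-1}e^{-rt}\,dr\Big)^{-1/D}.$$

Ball's theorem states that $x\mapsto(\int_0^\infty r^{D-1}\varphi(rx)\,dr)^{-1/D}$ is convex for every integrable log-concave $\varphi$ that is positive near zero. See Klartag (2006) for the version without symmetry. Hence $\Phi(g_H(x),t)$ is the gauge of a convex body $K$.

By (11), $1/(3DR')\le\Phi\le2$ on the unit sphere. So $2K\in\mathcal K(D,6DR')$.

Put $c=t/g\ge-2$ and $A(c)=D\int_0^1v^{D-1}e^{-cv}dv$. Then $\partial_g\Phi=e^{-c}A(c)^{-1-1/D}$. For $c\le0$ we have $A(c)\ge1$. For $c\ge0$,

$$A(c)\ge v^De^{-cv}\qquad(0<v\le1).\tag{12}$$

Taking $v=D/(D+1)$ shows that $0\le\partial_g\Phi\le8$ in both cases. Thus $H\mapsto K$ is 8-Lipschitz for $\rho$.

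Apply Theorem 1 with exponent $2p$ to draw $X$ uniformly from $2K$, and put $u=X/|X|$. Its density on the sphere is proportional to $\Phi^{-D}$, which is the required law of the direction.

We have $\mathbb P(|X|\le s)\le s^D$, so $\|1/|X|\|_{2p}\le C$. Along a Lipschitz family on a compact interval, $X$ almost surely never vanishes. Indeed, a path with Lipschitz constant $\Lambda$ that vanishes must come within $O(\Lambda/k)$ of zero at one of $k$ equally spaced parameters. This has probability $O(\Lambda^Dk^{1-D})$, which tends to zero.

So $u$ is almost surely locally Lipschitz. Since $|\dot u|\le|\dot X|/|X|$, we get $\|\dot u\|_p\le P\ell$ at regular values of an $\ell$-Lipschitz family.

*The radius.* Evaluate $g$ and $t$ at $u$, and put $r_+=1/g$. Given $u$, the required radius has a log-concave density $\varphi(r)\propto r^{D-1}e^{-rt}$ on $[0,r_+]$. Let $F$ be its CDF and $\mu$ its mean. Draw an independent uniform $U$ on $(0,1)$, put $r=F^{-1}(U)$, and return $ru$.

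The radius is a $C^1$ function of $(g,t)$, including at $g=0$. By (11), it is either at most $R'$ or stochastically dominated by $R'$ times a $\mathrm{Gamma}(D)$ variable. So it has all moments, uniformly over the class, and $\|r\|_p\le P$.

Implicit differentiation in $r_+$ gives

$$\frac{\partial r}{\partial r_+}=\frac{F(r)\varphi(r_+)}{\varphi(r)}.$$

This lies in $[0,1]$ because $F$ is log-concave. Its mean is at most $r_+\varphi(r_+)=De^{-c}/A(c)$. Therefore

$$\mathbb E_U|\partial_gr|^p\le r_+^{2p}\,De^{-c}/A(c).$$

If $r_+\le R'$, this is at most $P$, since $e^{-c}/A(c)\le e^2$. Otherwise $t\ge1/R'$, so $r_+\le R'c$. Then (12) gives $e^{-c}/A(c)\le\min(1,2^De^{-c/2})$, and the bound is again $P$.

Implicit differentiation in $t$ gives the Stein kernel of $\varphi$:

$$-\partial_tr=\frac1{\varphi(r)}\int_r^{r_+}(v-\mu)\varphi(v)\,dv\le\frac{F(r)(1-F(r))}{\varphi(r)}\,\mathbb E_\varphi[v\mid v>r].$$

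The left side is nonnegative. By log-concavity, $(1-F)/\varphi$ is nonincreasing and $F/\varphi$ is nondecreasing. The first fact gives $\mathbb E_\varphi[v|v>r]\le r+\mu$.

Together, the two facts bound $F(1-F)/\varphi$ by the reciprocal of the hazard rate at the median. The hazard rate is nondecreasing and integrates to $\log2$ up to the median, which is at most $2\mu$. So this reciprocal is at most $2\mu/\log2\le3\mu$. Hence $|\partial_tr|\le3\mu(r+\mu)$.

*Conclusion.* We have

$$|\partial_\lambda(ru)|\le r|\dot u|+|\partial_gr|(\ell+|\dot u|)+|\partial_tr||\dot u|.$$

Since $U$ is independent of the path of $X$, the right side has $L^p$ norm at most $P\ell$. Property 1, applied to the averaged gauges of $H_V$ and $H_{V'}$, gives the bound on $\|Z(V)-Z(V')\|_p$.

Finally, if $\nabla h$ grows polynomially, the difference quotients of $h(Z(V_\lambda))$ are bounded in $L^{3/2}$ by Hölder's inequality. Identity (1) follows as in Appendix B.4. ∎
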